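# LIML IS INADMISSIBLE WHEN THE REDUCED-FORM COVARIANCE MATRIX IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study the exact risk of the limited information maximum likelihood (LIML) estimator in the normal instrumental variables model with one endogenous regressor, under the bounded loss of Chamberlain (2007). When the reduced-form covariance matrix is known, maximum likelihood is admissible, and it is minimax at each level of instrument strength. I show that both properties fail once the matrix has to be estimated. In every overidentified model, there is an estimator whose risk never exceeds that of LIML and is strictly smaller whenever the instruments are relevant. This is so even though LIML has the stochastically smallest error among all equivariant estimators. The minimax gain is small. The risk of LIML is within a factor $1+O(\sqrt{\log N/N})$ of the minimax risk, where $N$ is the sample size less the number of covariates, uniformly in the number and strength of the instruments.

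**Keywords:** Instrumental Variables, Limited Information Maximum Likelihood, Admissibility, Minimax, Invariance, Many Instruments.

## 1 Introduction

This paper asks whether LIML is an optimal estimator in finite samples. Kolesár (2018) uses invariance to rotations of the instruments to reduce the normal instrumental variables model to two $2\times2$ matrices, $S$ and $T$. His Lemma 1 shows that their likelihood is maximized at LIML, whatever value is assigned to the strength of the instruments. As a result, LIML also coincides with the random effects estimator of Chamberlain and Imbens (2004).

When the reduced-form covariance matrix $\Omega$ is known, this insensitivity to instrument strength comes with an exact optimality theorem. Chamberlain (2007) measures loss by the squared sine of the angle between the estimated and the true structural line. He shows that maximum likelihood is a Bayes rule with constant risk at each level of strength, which makes it admissible and minimax. Kolesár's lemma shows that the insensitivity survives estimation of $\Omega$. Does the optimality survive too? I give three results.

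First, LIML is the best estimator that is equivariant under linear transformations of the two endogenous variables. Its error is stochastically smallest in this class at every parameter value.

Second, LIML is nearly minimax. The ratio of its risk to the minimax risk tends to one at a rate that does not depend on the number or the strength of the instruments.

Third, and this is the main result, LIML is neither admissible nor minimax in any overidentified model. I construct a single function of $(S,T)$ that has strictly smaller risk at every parameter value with a non-zero first stage, and the same risk when the first stage is zero. Among the symmetries of LIML, it gives up only the freedom to exchange the outcome and the regressor. Overidentification is necessary: with one instrument, LIML is admissible and minimax.

These results relate to two literatures. The first concerns the optimality of LIML. The exact results of Anderson, Stein and Zaman (1985) and Chamberlain (2007) take $\Omega$ to be known, at least up to scale. With $\Omega$ unknown, Hillier (1990) studies the exact distribution of LIML as an estimator of a direction. Hahn (2002), Chioda and Jansson (2009), and Anderson, Kunitomo and Matsushita (2010) establish first-order efficiency under many-instrument asymptotics. Fuller (1977) and Morimune (1978) improve on LIML in terms of expansions of the mean squared error, a criterion under which the exact risk of LIML is infinite. The improvement in Kolesár (2018) requires non-normal errors. The improvement here is exact, holds under normality, and uses the loss for which maximum likelihood is optimal when $\Omega$ is known.

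The second literature concerns the limits of invariance arguments. A best equivariant rule need not be minimax when the group is not amenable (see Bondar and Milnes, 1981). The classic example is the estimation of a covariance matrix in James and Stein (1961), from which I take the idea of retaining only a triangular subgroup. In that example the subgroup acts transitively, so that risk is a single number. Here the risk still depends on the degree of endogeneity and on instrument strength, and it has to be lowered at all of their values at once.

Section 2 sets up the problem. Section 3 gives the two positive results. Section 4 shows that LIML is inadmissible, and Section 5 considers other loss functions. Section 6 concludes. All proofs are in the appendix.

## 2 Setup

### 2.1 Model and assumptions

Let $Y=(y\;\;x)\in\mathbb R^{n\times2}$ collect the outcome and the endogenous regressor. The covariates $W\in\mathbb R^{n\times\ell}$ and instruments $Z\in\mathbb R^{n\times k}$ are non-random and of full rank, normalized so that $Z'Z=I_k$ and $Z'W=0$. The model is

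$$Y=Z\pi_2a'+W\Psi+V,\qquad a=(\beta,1)'.$$

Write $\nu=n-k-\ell$ and $N=k+\nu$. I maintain two assumptions.

**Assumption N (Normality).** *The rows of $V$ are i.i.d. $\mathcal N(0,\Omega)$, with $\Omega$ positive definite and unknown.*

**Assumption OI (Overidentification).** *$k\ge2$ and $\nu\ge2$.*

The condition $\nu\geq2$ only ensures that the estimate of $\Omega$ is non-singular. Define

$$T=\frac1nY'ZZ'Y,\qquad S=\frac1\nu Y'\big(I_n-ZZ'-W(W'W)^{-1}W'\big)Y.$$

The distribution of $(S,T)$ depends on $\pi_2$ only through

$$\Lambda=\pi_2'\pi_2\cdot a'\Omega^{-1}a,$$

which is $n\lambda_n$ in the notation of Kolesár (2018). With $m_{\min}$ the smaller eigenvalue of $S^{-1}T$, the LIML estimator is

$$\hat\beta_{\rm LIML}=\frac{T_{12}-m_{\min}S_{12}}{T_{22}-m_{\min}S_{22}}.$$

### 2.2 Loss and risk

I identify an estimate $\hat\beta$ with the line spanned by $\hat a=(\hat\beta,1)'$, and read the line spanned by $e_1=(1,0)'$ as $\hat\beta=\infty$. Let $\Delta\in[0,\pi/2]$ be the angle between the lines spanned by $\Omega^{-1/2}\hat a$ and $\Omega^{-1/2}a$. Unless stated otherwise, the loss is

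$$L(\Delta)=\sin^2\Delta=\frac{|\Omega|\,(\hat\beta-\beta)^2}{\hat b'\Omega\hat b\cdot b'\Omega b},\qquad b=(1,-\beta)',\quad \hat b=(1,-\hat\beta)'.\tag{1}$$

At $\Lambda=0$ no estimator has maximum risk below $1/2$, so it is natural to define minimaxity at a given strength. Let $R^*(\Lambda)$ be the minimax risk over all $(\beta,\pi_2,\Psi,\Omega)$ with strength $\Lambda$. The infimum is over all estimators based on $Y$, including randomized ones.

The benchmark is the following result (Chamberlain, 2007; see also Anderson, Stein and Zaman, 1985). Suppose that $\Omega$ is known, and let LIMLK denote LIML with $\Omega$ in place of $S$. Fix $\Lambda>0$, and put independent uniform priors on the directions of $\Omega^{-1/2}a$ and $\pi_2$. Then LIMLK is the unique Bayes rule, and its risk is a constant $R_K(\Lambda)$. It is therefore admissible and minimax, and $R^*(\Lambda)\ge R_K(\Lambda)$.

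If $k=1$, then LIML equals LIMLK for every $\Omega$ and inherits both properties. This is why Assumption OI excludes that case.

### 2.3 Using invariance to reparametrize the model

With probability one there are numbers $1>r_1>r_2>0$ and a non-singular matrix $g=(g_1\;\;g_2)$, unique up to the signs of its columns, such that

$$nT+\nu S=gg',\qquad nT=g\operatorname{diag}(r_1,r_2)\,g'.$$

The roots $r=(r_1,r_2)$ are the squared partial canonical correlations between $Y$ and $Z$. The smaller root, $r_2=nm_{\min}/(nm_{\min}+\nu)$, is proportional to Sargan's overidentification statistic evaluated at LIML. Since $T-m_{\min}S$ is proportional to $g_1g_1'$, LIML is the line spanned by $g_1$.

The parameters can be written in the same way. Let $h$ satisfy $hh'=\Omega$ and $he_1\propto a$.

**Lemma 1.** *The signs of the columns of $g$ can be chosen so that $g=hX$, where*

$$X=\begin{pmatrix}\rho&0\\ z&q\end{pmatrix}\begin{pmatrix}\cos\varphi&\sin\varphi\\-\sin\varphi&\cos\varphi\end{pmatrix},\qquad \rho,q>0,\quad\varphi\in(-\pi/2,\pi/2].\tag{2}$$

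*The law of $(X,r)$ is $\sum_{j\ge0}p_jP_j$, where $p_j=e^{-\Lambda/2}(\Lambda/2)^j/j!$. Under $P_j$, the variables $\rho^2\sim\chi^2_{N+2j}$, $z\sim\mathcal N(0,1)$, $q^2\sim\chi^2_{N-1}$ and $(\varphi,r)$ are independent, and $(\varphi,r)$ has density*

$$c_j\,(r_1\cos^2\varphi+r_2\sin^2\varphi)^j\,(r_1-r_2)(r_1r_2)^{(k-3)/2}\big((1-r_1)(1-r_2)\big)^{(\nu-3)/2},\tag{3}$$

*where $c_j/j^{\nu/2}$ has a positive limit. Under every $P_j$, the matrix $X\operatorname{diag}(1-r_1,1-r_2)X'$ is standard Wishart with $\nu$ degrees of freedom.*

By (2), the line spanned by $g_1\cos t+g_2\sin t$ has error $\Delta_t$ given by

$$\tan\Delta_t=|z+q\tan(t-\varphi)|/\rho.\tag{4}$$

LIML corresponds to $t=0$. Its risk therefore depends only on $\Lambda$, and I denote it by $R_{\rm LIML}(\Lambda)$.

## 3 Optimality properties of LIML

Call a possibly randomized function of $(S,T)$ *equivariant* if, for every non-singular $2\times2$ matrix $\gamma$, replacing $(S,T)$ by $(\gamma S\gamma',\gamma T\gamma')$ replaces the line $\hat a$ by $\gamma\hat a$. These transformations are generated by changing units, adding a multiple of $x$ to $y$, and exchanging $y$ and $x$.

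**Proposition 1.** *At every parameter value, the error $\Delta$ of any equivariant estimator is stochastically at least as large as that of LIML.*

LIML is thus best equivariant for every loss that increases with $\Delta$. If the group were compact, as it is when $\Omega$ is known, minimaxity would follow. The next result shows that it follows approximately.

**Proposition 2.** *There is an absolute constant $C$ such that, for all $k$, $\nu$ and $\Lambda$,*

$$R^*(\Lambda)\ge\Big(1-C\sqrt{\log N/N}\Big)R_{\rm LIML}(\Lambda).$$

This cannot be obtained from the bound $R^*\ge R_K$, because LIMLK has a strictly smaller asymptotic variance than LIML under many-instrument asymptotics with $\lim k/n>0$. Unlike the first-order efficiency results, Proposition 2 does not require LIML to be consistent or approximately normal. It covers strong, weak and many weak instruments, any number of covariates, and designs with as few as two residual degrees of freedom.

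## 4 Inadmissibility of LIML

### 4.1 Main result

**Proposition 3.** *(i) There are an estimator $\tilde\beta(S,T)$ and a constant $c>0$, both depending only on $(k,\nu)$, such that at every parameter value the risk of $\tilde\beta$ is at most*

$$R_{\rm LIML}(\Lambda)-c\,\frac{\Lambda}{(1+\Lambda)^3}.$$

*The estimator is equivariant under changes of units and under adding a multiple of $x$ to $y$.*

*(ii) If $\nu\ge4$, then $R_{\rm LIML}(\Lambda)-R^*(\Lambda)\le C\Lambda/(1+\Lambda)^3$ for a constant $C$ depending only on $(k,\nu)$.*

By part (i), LIML is inadmissible, and it is not minimax at any $\Lambda>0$. By Proposition 1, the same holds for every equivariant estimator. Part (ii) shows that, up to a constant, $\tilde\beta$ attains the largest possible minimax gain at every $\Lambda$, without knowing $\Lambda$.

### 4.2 Construction of the estimator

Let $\vartheta$ be the polar angle of the second row of $g$. An *adjustment* is a bounded measurable function $F(\vartheta,r)$ that is odd and $\pi$-periodic in $\vartheta$. It defines the estimator

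$$\hat a_F=g_1\cos F+g_2\sin F.\tag{5}$$

The line spanned by $\hat a_F$ does not depend on the signs of $g_1$ and $g_2$. It has the equivariance stated in Proposition 3, since those transformations only rescale the second row of $g$. In more familiar terms, $r_1\cos^2\vartheta+r_2\sin^2\vartheta$ is the first-stage partial $R^2$, and

$$\hat\beta_F=\hat\beta_{\rm OLS}+\frac{\tan(\vartheta-F)}{\tan\vartheta}\,(\hat\beta_{\rm LIML}-\hat\beta_{\rm OLS}).$$

The second row of $g$ is proportional to $\xi'X$, where $\xi'=(\xi_1,\xi_2)$ is the second row of $h$ scaled to unit length. Up to sign, $\xi_2$ is the correlation between the structural and the first-stage error. By Lemma 1, the risk of (5) is $\sum_jp_jR_j(F,\xi)$, where $R_j$ is the expected loss under $P_j$. Let

$$D_j(F,\xi)=\frac{d}{d\varepsilon}R_j(\varepsilon F,\xi)\Big|_{\varepsilon=0},$$

which is linear in $F$. The aim is to make $D_j$ negative for all $\xi$ at once.

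Consider first large $j$, which corresponds to strong instruments. This step uses only the following property of the loss (1).

**Assumption L (Smooth loss).** *$L$ extends to an even, $\pi$-periodic, four times continuously differentiable function with $L''(0)>0$.*

For a non-zero $u\in\mathbb R^2$ with polar angle $\alpha$, let $K(u)=\sin2\alpha+\sin4\alpha$. Put $\sigma_i=\sqrt{1-r_i}$ for $i=1,2$, fix $\sigma_0\in(0,1/2)$, and define

$$F_\infty(\vartheta,r)=\sigma_1\sigma_2^{1-\nu}\,K(\sigma_1\cos\vartheta,\sigma_2\sin\vartheta)\,\mathbb 1\{\sigma_0\le\sigma_2\le1/2\}.$$

**Lemma 2.** *Under Assumption L, as $j\to\infty$ and uniformly in $\xi$,*

$$j^2D_j(F_\infty,\xi)\to c\int_{\sigma_0}^{1/2}G(\xi_1,\sigma\xi_2)\,(1-\sigma^2)^{(k-3)/2}\,\frac{d\sigma}{\sigma}.\tag{6}$$

*Here $c>0$, and $G$ is continuous on $\mathbb R^2\setminus\{0\}$, homogeneous of degree zero, free of $\sigma_0$, and negative on both coordinate axes. If $\sigma_0$ is small enough, there are $j_0\ge2$ and $c'>0$ such that $D_j(F_\infty,\xi)\le-c'/j^2$ for all $j\ge j_0$ and all $\xi$.*

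Equation (6) shows where the gain comes from. The function $G$ averages to zero over the unit circle. At a fixed value of the overidentification statistic, the adjustment therefore only moves risk between degrees of endogeneity. It lowers risk when $\sigma|\xi_2/\xi_1|$ is very small or very large, and raises it in a window in between.

The location of the window depends on $\sigma$. If the adjustment is spread over a long range of $\log\sigma$, each $\xi$ falls inside the window on a bounded part of the range, and gains on the rest. With one instrument $\sigma_2=1$, and there is no range to spread over. Transfers that leave every point better off are a characteristic feature of non-amenable spaces (Block and Weinberger, 1992).

Now consider small $j$. Write $E_j$ for expectation under $P_j$. For a multi-index $i=(i_1,i_2)$ of degree $|i|=i_1+i_2$, define the moment

$$M_iF(\vartheta)=E_0\big[F(\vartheta,r)\,r_1^{i_1}r_2^{i_2}\big],$$

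where $\vartheta$ is held fixed. Under $P_0$, $X$ and $r$ are independent, and $dP_j/dP_0$ is proportional to $(r_1X_{11}^2+r_2X_{12}^2)^j$. Hence $D_j(F,\xi)$ depends on $F$ only through its moments of degree $j$, and does so linearly. The next lemma handles $j=1$, which governs the risk when the instruments are very weak.

**Lemma 3.** *Under the loss (1), there are bounded, odd, $\pi$-periodic functions $f_1,f_2$ such that every adjustment with $M_{(1,0)}F=f_1$ and $M_{(0,1)}F=f_2$ satisfies*

$$D_1(F,\xi)=-\frac{N}{\pi k(N+1)}\quad\text{for all }\xi.$$

The two lemmata can be combined because the event that both roots are small has very little probability when $j$ is large. By changing $F_\infty$ on this event, I can give its moments of degree below $j_0$ any values, and keep the gain for $j\ge j_0$. I set the moments of degree one as in Lemma 3, and the others to zero. The estimator $\tilde\beta$ uses a small multiple of the resulting adjustment, with a second-order correction that keeps the risk at $\Lambda=0$ exactly equal to $1/2$.

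## 5 Other loss functions

The form of the loss (1) matters only near $\Lambda=0$.

**Proposition 4.** *Suppose that Assumption L holds, and let $\Lambda_0>0$. There are an estimator of the form (5) and a constant $c>0$ such that its risk is below that of LIML by at least $c/\Lambda^2$ at every parameter value with $\Lambda\ge\Lambda_0$.*

Thus there is no loss satisfying Assumption L, and no $\Lambda>0$, for which LIML is minimax. I do not know whether the restriction $\Lambda\ge\Lambda_0$ can be removed for every such loss.

## 6 Conclusion

The instrumental variables model has two symmetries. Requiring invariance to rotations of the instruments, which reduces the data to $S$ and $T$, does not raise the minimax risk. Requiring equivariance to linear transformations of the endogenous variables leads to LIML, and raises it whenever the model is overidentified and $\Omega$ is unknown.

The dominating estimator is not a proposal for applied work. The constant that the proof delivers is very small, and by Proposition 2 no estimator can improve much on LIML in the minimax sense when $N$ is large. Finding an admissible estimator that dominates LIML, and extending the analysis to several endogenous regressors, remain open.

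# Appendix

Appendix A collects auxiliary results, and Appendix B proves the results in the text. The positive constants $c$ and $C$ may change from line to line. They never depend on $j$, $\xi$, $\Lambda$ or $\varepsilon$.

## A Auxiliary Lemmata

**Lemma A.1.** *Let $L$ be bounded and non-decreasing on $[0,\pi/2]$. Let $w(\rho,z,q)\ge0$ be bounded, and a non-increasing function of $|z|$ for each $(\rho,q)$. Then, for every $\Lambda$ and every measurable function $t(r)$,*

$$E[wL(\Delta_{t(r)})]\ge E[wL(\Delta_0)].$$

*Proof.* Condition on $(\rho,q,r)$. By Lemma 1, $z$ is standard normal and independent of $\varphi$. The density of $\varphi$ is a power series in $r_1\cos^2\varphi+r_2\sin^2\varphi$ with non-negative coefficients, so it is even and non-increasing on $[0,\pi/2]$.

The product of $w$ and the normal density is symmetric and unimodal in $z$. The mass it gives to an interval of fixed length therefore falls as the center moves away from zero. By (4), the integral of $wL(\Delta_t)$ over $z$ is then a function of $t-\varphi$ that is even, $\pi$-periodic and non-decreasing on $[0,\pi/2]$.

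On the circle $\mathbb R/\pi\mathbb Z$, the lower level sets of this function are arcs centered at $t$. The upper level sets of the density of $\varphi$ are arcs centered at $0$. Two arcs overlap most when they are concentric, so integrating over levels shows that $t=0$ is optimal. ∎

For $j\ge1$, define

$$\mathcal E=\{\sigma_0\le\sigma_2\le1/2\},\qquad s=\sqrt{2j}\,\sigma_1,\qquad v=\sqrt{2j}\,\sigma_2\varphi.$$

**Lemma A.2.** *On $\mathcal E$, the density of $(s,v,\sigma_2)$ under $P_j$ is at most $Cs^{\nu-2}e^{-(s^2+v^2)/10}$. As $j\to\infty$, it converges pointwise to*

$$c\,s^{\nu-2}e^{-(s^2+v^2)/2}\,\sigma_2^{\nu-1}(1-\sigma_2^2)^{(k-3)/2}.$$

*In particular, $P_j(\mathcal E,\ |\varphi|>\pi/4)\le Ce^{-cj}$.*

*Proof.* By (3), the density of $(\varphi,\sigma_1,\sigma_2)$ is

$$4c_j(1-\sigma_1^2\cos^2\varphi-\sigma_2^2\sin^2\varphi)^j(\sigma_2^2-\sigma_1^2)(r_1r_2)^{(k-3)/2}(\sigma_1\sigma_2)^{\nu-2}.$$

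The change of variables has Jacobian $1/(2j\sigma_2)$, which gives the limit. For the bound, note that both roots lie in $[3/4,1]$ on $\mathcal E$, and that

$$\sigma_1^2\cos^2\varphi+\sigma_2^2\sin^2\varphi\ge\max\{\sigma_1^2,\,4\sigma_2^2\varphi^2/\pi^2\}.$$

The last claim holds because $|\varphi|>\pi/4$ implies $|v|\ge c\sqrt j$ on $\mathcal E$. ∎

**Lemma A.3.** *Suppose that Assumption L holds. Let $\mathcal L(t)=L(\Delta_t)$, and let $\kappa$ be the condition number of $XX'$.*

*(i) $|\mathcal L'|\le C\kappa^{1/2}$, $|\mathcal L''|\le C\kappa$, and $E_j\kappa\le C(1+j)$. Hence $D_j(F,\xi)=E_j[\mathcal L'(0)F]$.*

*(ii) If $|F|\le d(r)$, where $d$ vanishes unless $r_1\le\eta$, then $|D_j(F,\xi)|\le C(1+j)^{(\nu+1)/2}\eta^jE_0[d]$, with $C$ free of $\eta$ and $d$.*

*(iii) Let $F=\varepsilon F_\infty+F^\circ$, where $F^\circ$ vanishes unless $r_1\le1/2$, and $|F^\circ|\le C_1\varepsilon$. For all small $\varepsilon>0$ and all $j\ge0$,*

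$$|R_j(F,\xi)-R_j(0,\xi)-D_j(F,\xi)|\le C\varepsilon^2/(1+j)^2,$$

*where $C$ may depend on $C_1$.*

*Proof.* (i) The polar angle $\psi(t)$ of $X(\cos t,\sin t)'$ satisfies

$$\psi'(t)=\det X/\|X(\cos t,\sin t)'\|^2.$$

Thus $|\psi'|\le\kappa^{1/2}$ and $|\psi''|\le2\kappa$, and the first two bounds follow from $\mathcal L=L\circ\psi$. Next, $\kappa\le(\rho^2+z^2+q^2)^2/(\rho q)^2$. Since $N\ge4$, both $\rho^{-2}$ and $q^{-2}$ are integrable, which gives the third bound.

(ii) Under $P_j$, $\kappa$ is independent of $(\varphi,r)$. On $\{r_1\le\eta\}$, the density (3) is at most $C(1+j)^{\nu/2}\eta^j$ times its value for $j=0$. Now apply (i).

(iii) The left side is at most $E_j[F^2\sup_{|t|\le|F|}|\mathcal L''(t)|]$. For $j=0$, apply (i). Let $j\ge1$. The events $\{r_1\le1/2\}$ and $\mathcal E\cap\{|\varphi|>\pi/4\}$ are independent of $\kappa$, and their probabilities are at most $Ce^{-cj}$. They contribute at most $C\varepsilon^2(1+j)e^{-cj}$.

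It remains to consider $\mathcal E\cap\{|\varphi|\le\pi/4\}$. There $|F|\le C\varepsilon s/\sqrt j$, and $|F|\le\pi/8$ for small $\varepsilon$. Write $\mathcal L(t)=\tilde L(\zeta(t))$, where

$$\tilde L=L\circ\arctan,\qquad \zeta(t)=(z+q\tan(t-\varphi))/\rho.$$

For $|t|\le\pi/8$, $\zeta$ and its first two derivatives are bounded by $C(|z|+q)/\rho$. Also $|\tilde L'(\zeta)|\le C|\zeta|$ and $|\tilde L''|\le C$. Hence $|\mathcal L''|\le C(|z|+q)^2/\rho^2$. The claim follows from Lemma A.2 and $E_j\rho^{-2}\le C/j$. ∎

**Lemma A.4.** *Suppose that Assumption L holds, and take $\sigma_0$ and $j_0$ from Lemma 2. For each $|i|<j_0$, let $\mu_i$ be a bounded, odd, $\pi$-periodic function. There is an adjustment $F$ that equals $F_\infty$ outside $\{r_1\le1/2\}$ and satisfies*

$$M_iF=\mu_i\ \text{ for }|i|<j_0,\qquad D_j(F,\xi)\le-c/j^2\ \text{ for }j\ge j_0\text{ and all }\xi.$$

*Proof.* As $\eta\to0$, the $P_0$-law of $r/\eta$ given $r_1\le\eta$ converges to the law with density proportional to $(x_1-x_2)(x_1x_2)^{(k-3)/2}$ on $1>x_1>x_2>0$. The Gram matrix of the monomials of degree below $j_0$ is non-singular under this limit. For small $\eta$, inverting the Gram matrix therefore gives bounded functions $d_i(r)$, supported on $\{r_1\le\eta\}$, such that

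$$E_0[d_i(r)\,r_1^{i_1'}r_2^{i_2'}]=\mathbb 1\{i=i'\}\ \text{ for }|i|,|i'|<j_0,\qquad E_0|d_i|\le C\eta^{-|i|},$$

with $C$ free of $\eta$. Put

$$F=F_\infty+\sum_{|i|<j_0}(\mu_i-M_iF_\infty)(\vartheta)\,d_i(r).$$

This adjustment has the required moments. By Lemma A.3(ii), the sum changes $D_j$ by at most $Cj^{(\nu+1)/2}\eta^{j+1-j_0}$ for $j\ge j_0$. If $\eta$ is small enough, this is below $c'/(2j^2)$ for all $j\ge j_0$, with $c'$ as in Lemma 2. ∎

## B Proofs

**Proof of Lemma 1.** Let $B=nh^{-1}Th'^{-1}$ and $A=B+\nu h^{-1}Sh'^{-1}$. Then $A-B$ is standard Wishart with $\nu$ degrees of freedom. It is independent of $B$, which is Wishart with $k$ degrees of freedom, identity scale and non-centrality $\Lambda e_1e_1'$. Let $\Gamma$ be the lower-triangular Cholesky factor of $A$, and diagonalize $\Gamma^{-1}B\Gamma'^{-1}$ by a rotation. This gives (2), with $\Gamma$ as the first factor.

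Suppose that $\Lambda=0$. Then $\Gamma$ has the Bartlett distribution. It is independent of $\Gamma^{-1}B\Gamma'^{-1}$, which has an orthogonally invariant matrix beta distribution with eigenvalue density proportional to (3) at $j=0$ (Muirhead, 1982, Theorems 3.2.14, 3.3.1 and 3.3.4). This gives $P_0$.

For general $\Lambda$, the likelihood ratio relative to $P_0$ is (Muirhead, 1982, Theorem 10.3.2)

$$e^{-\Lambda/2}\,{}_0F_1(k/2;\Lambda B_{11}/4)=\sum_jp_j\,B_{11}^j/E_0[B_{11}^j].$$

Let $P_j$ have density $B_{11}^j/E_0[B_{11}^j]$ relative to $P_0$. This does not change the law of $A-B=X\operatorname{diag}(1-r_1,1-r_2)X'$. Since $B_{11}=\rho^2(r_1\cos^2\varphi+r_2\sin^2\varphi)$, the stated factorization follows. The factor in parentheses is ${\rm Beta}(k/2,\nu/2)$ under $P_0$, so its $j$th moment, $c_0/c_j$, is asymptotic to a multiple of $j^{-\nu/2}$. ∎

**Proof of Proposition 1.** An equivariant estimator equals $g$ times its value at $nT=\operatorname{diag}(r)$, $\nu S=I_2-\operatorname{diag}(r)$. Conditional on any randomization, it therefore has the form $g_1\cos t(r)+g_2\sin t(r)$. Apply Lemma A.1 with $w=1$ and $L(\Delta)=\mathbb 1\{\Delta>\delta\}$, for each $\delta$. ∎

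**Proof of Proposition 2.** In this proof all constants are absolute. I first bound a Bayes risk from below by a weighted risk of LIML, and then remove the weight.

For a non-singular $2\times 2$ matrix, let $\|h\|_*=\max\{\|h\|,\|h^{-1}\|\}$, using the operator norm. This is submultiplicative. Let $dh$ denote Haar measure, that is, Lebesgue measure divided by $(\det h)^2$, which is both left and right invariant. In terms of singular values $e^{x_1},e^{x_2}$, it has density proportional to $\sinh|x_1-x_2|$. Hence $\Pi(h)=c\|h\|_*^{-3}$ is a probability density for a suitable $c$.

Let $H=\operatorname{diag}(\sqrt{N+\Lambda},\sqrt N)$. Give $h$ the prior density $\Pi(hH)$, and set $\Omega=hh'$ and $a\propto he_1$. Let the direction of $\pi_2$ be uniform, and let $\Psi$ have independent $\mathcal N(0,\tau^2)$ entries.

Given $h$, the least-squares estimator of $\Psi$ is independent of $(Z'Y,S)$. As $\tau\to\infty$, its law is within $o(1)$ in total variation of a law that does not depend on $h$. Since the loss is bounded, this estimator can be ignored in the limit. After integrating over the direction of $\pi_2$, the pair $(S,T)$ is sufficient. It is thus enough to bound the Bayes risk of rules $\delta(g,r)$.

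Write $L\langle u\rangle$ for the squared sine of the angle between $u$ and $e_1$, and let $w=\|H^{-1}X\|_*^{-3}$. Substituting $g=hX$ and using submultiplicativity, the Bayes risk is

$$\begin{aligned}E\int\Pi(hH)\,L\langle h^{-1}\delta(hX,r)\rangle\,dh&=E\int\Pi(gX^{-1}H)\,L\langle Xg^{-1}\delta(g,r)\rangle\,dg\\&\ge\int\Pi(g)\,E\big[w\,L\langle Xg^{-1}\delta(g,r)\rangle\big]\,dg.\end{aligned}$$

The weight equals $\|H^{-1}\Gamma\|_*^{-3}$. Increasing $|z|$ raises the Frobenius norm of $H^{-1}\Gamma$ and leaves its determinant unchanged, so it lowers $w$. For fixed $g$, the line $g^{-1}\delta(g,r)$ depends only on $r$. Lemma A.1 therefore gives

$$R^*(\Lambda)\ge E[wL_0]=R_{\rm LIML}(\Lambda)-E[(1-w)L_0],\qquad L_0=\sin^2\Delta_0.$$

Since $1-w\le\min\{1,C\|H^{-1}\Gamma-I_2\|\}$,

$$1-w\le C\,\frac{|z|+|q-\sqrt N|}{\sqrt N}+C\min\Big\{1,\Big|\frac{\rho}{\sqrt{N+\Lambda}}-1\Big|\Big\}.\tag{7}$$

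For the first term in (7), condition on $(\rho,\varphi)$, which is independent of $(z,q)$. We have $L_0=\zeta^2/(1+\zeta^2)$ with $\zeta=(z-q\tan\varphi)/\rho$. Let $m=E[\zeta^2\mid\rho,\varphi]$, so that $m\ge\rho^{-2}$ and $E[\zeta^4\mid\rho,\varphi]\le3m^2$. By the Paley–Zygmund inequality, $\zeta^2\ge m/2$ with conditional probability at least $1/12$. Hence

$$E[L_0\mid\rho,\varphi]\ge c\min\{1,m\},\qquad E[L_0^2\mid\rho,\varphi]\le3\min\{1,m\}^2.$$

As $E(q-\sqrt N)^2\le2$, the Cauchy–Schwarz inequality shows that the first term contributes at most $CN^{-1/2}R_{\rm LIML}(\Lambda)$ to $E[(1-w)L_0]$. Since $E\rho^2=N+\Lambda$, the same display gives $R_{\rm LIML}(\Lambda)\ge c/(N+\Lambda)$.

For the second term, $\rho$ is the norm of a normal vector with identity covariance. By Gaussian concentration,

$$|\rho-\sqrt{N+\Lambda}|\le1+2\sqrt{\log(N+\Lambda)}$$

outside an event of probability at most $2(N+\Lambda)^{-2}\le CR_{\rm LIML}(\Lambda)/N$. When this inequality holds, the second term in (7) is at most $C\sqrt{\log N/N}$. Adding the contributions proves the result. ∎

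**Proof of Lemma 2.** Rescale the loss so that $L''(0)=1$. By Lemmata A.2 and A.3(i), restricting the expectation $E_j[\mathcal L'(0)F_\infty]$ to $\mathcal E'=\mathcal E\cap\{|\varphi|\le\pi/4\}$ causes an exponentially small error. In the notation of the proof of Lemma A.3, $|\tilde L'(\zeta)-\zeta|\le C|\zeta|^3$. Thus, on $\mathcal E'$,

$$\Big|\mathcal L'(0)-\frac{q(z-q\varphi)}{\rho^2}\Big|\le C\frac{(|z|+q)^4}{\rho^4}+C\frac{(|z|+q)^2\varphi^2}{\rho^2}.$$

Since $|F_\infty|\le Cs/\sqrt j$ and $|\varphi|\le C|v|/\sqrt j$ there, Lemma A.2 gives

$$D_j(F_\infty,\xi)=E_j\Big[\mathbb 1_{\mathcal E'}\,\sigma_1\sigma_2^{1-\nu}\,\frac{q(z-q\varphi)}{\rho^2}\,K(u)\Big]+O(j^{-5/2}),$$

uniformly in $\xi$. Here $u=\operatorname{diag}(\sigma_1,\sigma_2)X'\xi$, that is,

$$u_1=\sigma_1\big(\xi_1\rho\cos\varphi+\xi_2(z\cos\varphi-q\sin\varphi)\big),\qquad u_2=\sigma_2\big(\xi_1\rho\sin\varphi+\xi_2(z\sin\varphi+q\cos\varphi)\big).$$

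Because $X$ is non-singular for every $z$, $K(u)$ is a smooth function of $z$. Write $K_1,K_2$ for the partial derivatives of $K$. Gaussian integration by parts in $z$ yields

$$(2j)^2D_j(F_\infty,\xi)=E_j\Big[\mathbb 1_{\mathcal E'}\frac{2j}{\rho^2}\,\sigma_2^{1-\nu}qs\Big\{\xi_2\big(s\cos\varphi\,K_1+\sqrt{2j}\,\sigma_2\sin\varphi\,K_2\big)-\frac{qv}{\sigma_2}K\Big\}\Big]+o(1).\tag{8}$$

The integrand is uniformly integrable. Indeed, $|K_1|+|K_2|\le C/\|u\|$, and $\|u\|^2\sim\chi^2_\nu$ by the last part of Lemma 1, so $\|u\|^{-3/2}$ has a fixed finite mean. All other factors have bounded moments of every order for large $j$, and Hölder's inequality applies.

Let $j\to\infty$, with $\xi$ following any convergent sequence. Then $\rho^2/(2j)\to1$ in probability. By Lemma A.2, the limit of (8) is obtained by taking $s\sim\chi_{\nu-1}$, $v\sim\mathcal N(0,1)$ and $q\sim\chi_{N-1}$ independent, setting $u=(\xi_1s,\ \xi_1v+\sigma_2\xi_2q)$, and integrating over $\sigma_2$. Taking the factor $1/\sigma_2$ out of the braces gives (6), with

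$$G(\xi)=E\Big[qs\big\{\xi_2\big(sK_1(u)+vK_2(u)\big)-qvK(u)\big\}\Big],\qquad u=(\xi_1s,\ \xi_1v+\xi_2q).$$

Since the sequence of $\xi$ was arbitrary, the convergence is uniform.

The function $G$ is homogeneous of degree zero because $K$ is. To see that it is continuous on the unit circle, replace the law of $q$ by $\chi_\nu$, at the cost of a factor proportional to $q^{k-1}$. By the Bartlett decomposition, $\|u\|^2$ is then $\chi^2_\nu$ for every unit $\xi$, and the same uniform integrability argument applies. (Integration by parts in $v$ shows that $-G$ is the derivative of $E[qsK(u)]$ along the unit circle, which justifies the remark following the lemma.)

On the second axis, $K(0,q)=K_2(0,q)=0$ and $K_1(0,q)=-2/q$. Hence

$$G(0,\pm1)=-2(\nu-1)<0.$$

On the first axis, $G(\pm1,0)=-(N-1)E[svK(s,v)]$. The ratio $\omega=v^2/(s^2+v^2)$ is ${\rm Beta}(1/2,(\nu-1)/2)$ and independent of $s^2+v^2$, and

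$$svK(s,v)=2(s^2+v^2)\,\omega(1-\omega)(3-4\omega).$$

Therefore

$$G(\pm1,0)=-\frac{6(N-1)\nu(\nu-1)}{(\nu+2)(\nu+4)}<0.$$

By continuity, there are $c>0$ and $C_2>1$ such that $G(\xi)\le-c$ unless $1/C_2\le|\xi_2/\xi_1|\le C_2$. For any $\xi$, the set of $\sigma$ for which $(\xi_1,\sigma\xi_2)$ is in this exceptional range has measure at most $2\log C_2$ under $d\sigma/\sigma$. The factor $(1-\sigma^2)^{(k-3)/2}$ is bounded above and away from zero on $(0,1/2]$. The integral in (6) is therefore at most $C-c\log(1/(2\sigma_0))$, with constants free of $\sigma_0$ and $\xi$. This is negative for small $\sigma_0$. ∎

**Proof of Lemma 3.** Rotate the coordinates so that $\xi$ becomes $e_1$. The true direction becomes $(\cos\psi_0,\sin\psi_0)'$, where $\psi_0$ is determined by $\xi$. The law $P_0$ is invariant under rotations. So in the new coordinates $X$ again has the representation (2) with $j=0$, and now $\varphi=\vartheta$. All expectations in this proof are under $P_0$.

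Let $X_1,X_2$ be the columns of $X$, with polar angles $\psi,\psi_2$, and put $\zeta=\tan\psi=(z-q\tan\vartheta)/\rho$. Then

$$\mathcal L'(0)=\frac{\rho q}{\|X_1\|^2}\sin2(\psi-\psi_0).$$

The density $dP_1/dP_0$ equals

$$k^{-1}\big(r_1\|X_1\|^2\cos^2(\psi-\psi_0)+r_2\|X_2\|^2\cos^2(\psi_2-\psi_0)\big).$$

Hence $kD_1(F,\xi)=U_1(\psi_0)+U_2(\psi_0)$, where

$$\begin{aligned}U_1(\psi_0)&=E\big[f_1(\vartheta)\,\rho q\,\sin2(\psi-\psi_0)\cos^2(\psi-\psi_0)\big],\\U_2(\psi_0)&=E\Big[f_2(\vartheta)\,\rho q\,\frac{\|X_2\|^2}{\|X_1\|^2}\sin2(\psi-\psi_0)\cos^2(\psi_2-\psi_0)\Big].\end{aligned}$$

The reflection $(z,\vartheta)\mapsto(-z,-\vartheta)$ preserves $P_0$. It changes the signs of $f_1$ and $f_2$, and of $\psi$ and $\psi_2$ modulo $\pi$. Thus $U_1$ and $U_2$ are even, and both lie in the span of $1$, $\cos2\psi_0$ and $\cos4\psi_0$. I use $f_2$ to make the constant term negative, and $f_1$ to cancel the other two.

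Take $f_2(\vartheta)=\operatorname{sign}(\sin2\vartheta)$. Since $\partial X_1/\partial\vartheta=-X_2$, the average of $U_2$ over $\psi_0$ is

$$-\frac12E\Big[f_2(\vartheta)\,\rho^2q^2\,\frac{X_1'X_2}{\|X_1\|^4}\Big]=-\frac14E\Big[f_2(\vartheta)\,\frac{\partial}{\partial\vartheta}\frac{\rho^2q^2}{\|X_1\|^2}\Big].$$

The angle $\vartheta$ is uniform, and $\|X_1\|^2$ equals $\rho^2+z^2$ at $\vartheta=0$ and $q^2$ at $\vartheta=\pm\pi/2$. The average is therefore

$$-\frac1{2\pi}E\Big[\rho^2-\frac{\rho^2q^2}{\rho^2+z^2}\Big]=-\frac1{2\pi}\Big(N-\frac{N(N-1)}{N+1}\Big)=-\frac{N}{\pi(N+1)}.$$

Next,

$$U_1(\psi_0)=\tfrac12E[f_1\rho q\sin2\psi]\cos2\psi_0+\tfrac14E[f_1\rho q\sin4\psi]\cos4\psi_0.$$

It remains to show that the two coefficients can be chosen freely. We have

$$\sin2\psi=\frac{2(\zeta+\zeta^3)}{(1+\zeta^2)^2},\qquad\sin4\psi=\frac{4(\zeta-\zeta^3)}{(1+\zeta^2)^2}.$$

So it suffices that the bounded odd functions

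$$\gamma_i(\vartheta)=E\big[\rho q\,\zeta^i/(1+\zeta^2)^2\mid\vartheta\big],\qquad i=1,3,$$

be linearly independent, for then a suitable $f_1$ exists in their span.

Both functions are continuous on $(0,\pi/2)$. On this interval $\gamma_1<0$, because $\zeta$ is conditionally normal with a negative mean given $(\rho,q,\vartheta)$. As $\vartheta\uparrow\pi/2$,

$$\gamma_1(\vartheta)\tan\vartheta\to0,\qquad\gamma_3(\vartheta)\tan\vartheta\to-N.$$

These limits follow by dominated convergence: since $q\tan\vartheta\le|z|+\rho|\zeta|$, both integrands are bounded by $\rho(|z|+\rho)$. Linear independence follows. ∎

**Proof of Proposition 3.** (i) Apply Lemma A.4 with $\mu_{(1,0)}=f_1$, $\mu_{(0,1)}=f_2$, and all other $\mu_i=0$. For all $\xi$, the resulting adjustment $F$ satisfies

$$D_j(F,\xi)\le-c/j^2\ \text{ if }j=1\text{ or }j\ge j_0,\qquad D_j(F,\xi)=0\ \text{ otherwise.}\tag{9}$$

I first correct $\varepsilon F$ so that its risk under $P_0$ is exactly that of LIML. Let $F_0=f_2(\vartheta)\mathbb 1\{r_1\le1/2\}$. In the coordinates of the proof of Lemma 3, let $\tilde\psi$ be the polar angle of the estimate with adjustment $\varepsilon F+\varepsilon'F_0$. Its law under $P_0$ does not depend on $\xi$, and it is symmetric modulo $\pi$ by the reflection used there. Hence

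$$R_0(\varepsilon F+\varepsilon'F_0,\xi)=\tfrac12-\tfrac12Q(\varepsilon,\varepsilon')\cos2\psi_0,\qquad Q(\varepsilon,\varepsilon')=E_0[\cos2\tilde\psi].$$

By Lemma A.3(i), $Q$ is twice continuously differentiable. We have $Q(0,0)=0$, because the risk of LIML does not depend on $\xi$. At the origin, $\partial Q/\partial\varepsilon=0$ by (9), and

$$\frac{\partial Q}{\partial\varepsilon'}=-4P_0(r_1\le1/2)\,E_0\Big[\frac{f_2(\vartheta)\,q}{\rho\cos^2\vartheta}\cdot\frac{\zeta}{(1+\zeta^2)^2}\Big]>0.$$

The sign follows because the conditional mean of $\zeta$ has the opposite sign to $f_2(\vartheta)$. By the implicit function theorem, there is $\varepsilon'(\varepsilon)=O(\varepsilon^2)$ with $Q(\varepsilon,\varepsilon'(\varepsilon))=0$.

Let $\tilde\beta$ be the estimator (5) with adjustment $\varepsilon F+\varepsilon'(\varepsilon)F_0$. The term $j=0$ contributes nothing to the difference between its risk and that of LIML. By (9) and Lemma A.3(ii)–(iii), the difference is at most

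$$-c\varepsilon\Big(p_1+\sum_{j\ge j_0}\frac{p_j}{j^2}\Big)+C\varepsilon^2\sum_{j\ge1}\frac{p_j}{j^2}.$$

For $1<j<j_0$, the inequality $x^j\le x+x^{j_0}$ gives $p_j\le C(p_1+p_{j_0})$. So, for a small fixed $\varepsilon$, the difference is at most $-c\sum_{j\ge1}p_j/j^2$ at every parameter value. Finally, by Jensen's inequality,

$$\sum_{j\ge1}\frac{p_j}{j^2}=\frac\Lambda2\sum_{j\ge0}\frac{p_j}{(1+j)^3}\ge\frac{\Lambda/2}{(1+\Lambda/2)^3}.\tag{10}$$

(ii) It suffices to bound $R_{\rm LIML}-R_K$. Both estimators have risk $1/2$ under $P_0$, so the difference is at most $1-p_0\le\Lambda/2$. This settles $\Lambda\le1$.

For $\Lambda>1$, take $\Omega=I_2$, and write $B=nT$ and $M=\nu S$. Let $\delta$ be the signed angle from LIMLK to LIML. Given $B$, it is symmetrically distributed, because the law of $M$ is orthogonally invariant. Averaging the loss over the sign of $\delta$ gives

$$R_{\rm LIML}-R_K\le E\sin^2\delta.$$

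Work in the eigenbasis of $B$, with eigenvalues $b_1>b_2$, and put $\omega=b_2/b_1$. The smaller root $m$ of $|B-mM|=0$ satisfies $m\le b_2/M_{22}$, and LIML spans the range of $B-mM$. If $\omega M_{11}/M_{22}\le1/2$, then

$$|\tan\delta|=\frac{m|M_{12}|}{b_1-mM_{11}}\le2\omega\frac{|M_{12}|}{M_{22}}.$$

Now $E(M_{12}/M_{22})^2=1/(\nu-2)$. Given $B$, the complementary event has probability at most $C\omega^{\nu/2}\le C\omega^2$, since $M_{11}/M_{22}$ has an $F_{\nu,\nu}$ distribution. Thus $E\sin^2\delta\le CE\omega^2$.

Finally, $\omega\le1$, $b_2$ is bounded above by a $\chi^2_k$ variable, and $b_1$ is bounded below by a non-central $\chi^2_k(\Lambda)$ variable. The latter is below $\Lambda/4$ with probability at most $e^{-\Lambda/8}$. Hence $E\omega^2\le C/\Lambda^2$. ∎

**Proof of Proposition 4.** Apply Lemma A.4 with all $\mu_i=0$, and use the adjustment $\varepsilon F$. By Lemma A.3(iii), its risk minus that of LIML is at most

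$$-c\varepsilon\sum_{j\ge j_0}\frac{p_j}{j^2}+C\varepsilon^2\sum_{j\ge0}\frac{p_j}{(1+j)^2}.$$

If $\Lambda\ge\Lambda_0$, then $p_j\le Cp_{j_0}$ for all $j<j_0$, with $C$ depending on $\Lambda_0$. For a small fixed $\varepsilon$, the difference is therefore at most $-c\sum_{j\ge1}p_j/j^2$, and (10) completes the proof. ∎

## References

Anderson, T. W., Kunitomo, N. and Matsushita, Y. (2010). On the asymptotic optimality of the LIML estimator with possibly many instruments. *Journal of Econometrics*, 157, 191–204.

Anderson, T. W., Stein, C. and Zaman, A. (1985). Best invariant estimation of a direction parameter. *Annals of Statistics*, 13, 526–533.

Block, J. and Weinberger, S. (1992). Aperiodic tilings, positive scalar curvature, and amenability of spaces. *Journal of the American Mathematical Society*, 5, 907–918.

Bondar, J. V. and Milnes, P. (1981). Amenability: A survey for statistical applications of Hunt–Stein and related conditions on groups. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 57, 103–128.

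Chamberlain, G. (2007). Decision theory applied to an instrumental variables model. *Econometrica*, 75, 609–652.

Chamberlain, G. and Imbens, G. W. (2004). Random effects estimators with many instrumental variables. *Econometrica*, 72, 295–306.

Chioda, L. and Jansson, M. (2009). Optimal invariant inference when the number of instruments is large. *Econometric Theory*, 25, 793–805.

Fuller, W. A. (1977). Some properties of a modification of the limited information estimator. *Econometrica*, 45, 939–953.

Hahn, J. (2002). Optimal inference with many instruments. *Econometric Theory*, 18, 140–168.

Hillier, G. H. (1990). On the normalization of structural equations: Properties of direction estimators. *Econometrica*, 58, 1181–1194.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, 1, 361–379.

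Kolesár, M. (2018). Minimum distance approach to inference with many instruments. *Journal of Econometrics*, 204, 86–100. arXiv:1504.02911.

Morimune, K. (1978). Improving the limited information maximum likelihood estimator when the disturbances are small. *Journal of the American Statistical Association*, 73, 867–871.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. New York: Wiley.
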